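# Rounding a Polytope with John's Exact Factor $d$ in $O(md^2\log d)$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal A$ be a set of $m$ points that affinely spans $\mathbb R^d$. By John's theorem, some ellipsoid contains $\mathrm{conv}(\mathcal A)$ and fits inside it after being shrunk about its center by the factor $d$. The algorithm of Todd and Yıldırım attains the factor $(1+\epsilon)d$ in $O(d(\log d+1/\epsilon))$ iterations. We remove $\epsilon$ from both the factor and the iteration count. Our deterministic algorithm attains the factor $d$ exactly in $O(d\log d)$ iterations, each of $O(md)$ operations in the real-number model with square roots. The inner ellipsoid lies in the convex hull of only $O(d)$ input points. We also show that, within the complexity bound of Todd and Yıldırım, one can keep their guarantees on approximate optimality, volume and core set size while making the rounding factor exactly $d$. The sharper factor $\sqrt d$ for centrally symmetric sets is not treated.

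**Keywords:** rounding of polytopes, Löwner ellipsoid, core sets, exchange algorithms, Minkowski asymmetry.

## 1 Introduction

Let $\mathcal A=\{a^1,\dots,a^m\}$ affinely span $\mathbb R^d$. An ellipsoid $\mathcal E$ is a *$\rho$-rounding* of $\mathrm{conv}(\mathcal A)$ if
$$\tfrac1\rho\,\mathcal E\subseteq\mathrm{conv}(\mathcal A)\subseteq\mathcal E,$$
where $\mathcal E$ is scaled about its center. John [9] showed that the minimum volume enclosing ellipsoid $\mathrm{MVEE}(\mathcal A)$ is a $d$-rounding. For a simplex no smaller factor is possible.

Methods that find $\mathrm{MVEE}(\mathcal A)$ exactly [6, 17] have bounds that are at least exponential in $d$, so polynomial algorithms approximate it and return a $(1+\epsilon)d$-rounding. Khachiyan [10] gave the operation counts $O(md^2(1/\epsilon+\log d+\log\log m))$ and $O(m^{3.5}\log(m/\epsilon))$. Kumar and Yıldırım [11] improved the first to
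$$O\big(md^2(\log d+1/\epsilon)\big).\tag{1}$$
Todd and Yıldırım [16] obtained two-sided approximate optimality conditions within the same bound. Their main theorem yields a $(1+\epsilon)d$-rounding, a volume approximation, and a core set of size $O(d(\log d+1/\epsilon))$.

Later work has improved (1) in several ways. The term $\log d$ can be reduced to $\log\log d$ [15], and local search gives core sets of size $O(d/\epsilon)$ [3]. Cohen et al. [7] use $O(\epsilon^{-1}\log(m/d))$ leverage score computations, which Woodruff and Yasuda [18] speed up for tall inputs. Ahipaşaoğlu et al. [1] proved local linear convergence of the method of [16]. For nondegenerate instances, Li et al. [12] reach a $\log\log(1/\epsilon)$ dependence after a setup whose cost depends on the data. Each of these bounds tends to infinity as $\epsilon\to0$.

Another line of work improves John's factor for sets that are not simplices. Belloni and Freund [2] and Brandenberg and König [5] bound it in terms of the asymmetry of the set about the center of the ellipsoid. Xiong and Freund [19] obtain the factor $\sqrt{d\sigma}$, where $\sigma\le d$ is the Minkowski asymmetry, and compute the rounding of a polytope by solving a linear program and then a convex program. Brandenberg, González Merino and Grundbacher [4] prove related stability estimates. The margin below $d$ can be arbitrarily small, so these results do not directly give an operation count for a $d$-rounding that is independent of the data.

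We prove two results, both in the real-number model with square roots.

1. A $d$-rounding can be computed deterministically in $O(md^2\log d)$ operations, with the inner ellipsoid contained in the convex hull of $O(d)$ points of $\mathcal A$ (Theorem 4.1). Thus the cost that (1) assigns to $\epsilon=1$ suffices for $\epsilon=0$. We know of no earlier bound for this problem that is polynomial in $m$ and $d$ alone.
2. For $0<\epsilon\le1$, the conclusions of the main theorem of [16] and its two corollaries can all be obtained within the bound (1), with the factor $(1+\epsilon)d$ replaced by $d$ (Theorem 4.2 and Corollary 4.1).

We do not reduce the number of iterations needed for the approximate optimality conditions themselves. For a fixed $\epsilon>0$, some of the methods above are faster than ours.

The idea is to attach to a dual solution a quantity $K$ that measures how far it is from being a simplex. A large $K$ certifies that the asymmetry is $d-\Omega(K)$, which creates room in the rounding factor. We solve the dual problem with an error that is only a small multiple of $K$, so that this room absorbs the error. To do so we use Fedorov's exchange method [8], analyzed in [3, 13], with an added reward for points that increase $K$. We follow it with one step of Titterington's multiplicative update [14]. Using asymmetry to enlarge the inner ball is an idea from [2, 4, 5, 19].

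Section 2 sets up the dual problem. Section 3 turns approximate dual solutions into exact roundings. Section 4 presents and analyzes the algorithm, and Section 5 concludes.

### 1.1 Notation

We assume $d\ge2$, the case $d=1$ being trivial, and put $n=d+1$. We write $e$ for the vector of ones and $e^k$ for a unit vector. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathcal B(c,\rho)$ is a Euclidean ball. An *operation* is an arithmetic operation, a comparison or a square root. All constants in $O(\cdot)$ are absolute.

## 2 Preliminaries and Formulations

We identify each $a\in\mathcal A$ with $q=(a,1)\in\mathbb R^n$ and call the set of lifted points $\mathcal Q$. For $\mathcal X\subseteq\mathcal Q$, the sets $\mathrm{conv}(\mathcal X)$ and $\mathrm{MVEE}(\mathcal X)$ refer to the corresponding points of $\mathbb R^d$.

For a weight vector $x\in\mathbb R^{\mathcal Q}$ let $\Lambda(x)=\sum_qx_qqq^T$. A *design* is an $x\ge0$ with $e^Tx=n$ and $\Lambda(x)\succ0$. It is $n$ times a dual solution in the normalization of [16]. The dual problem is to maximize $\log\det\Lambda(x)$ over designs, and $\mathrm{gap}(x)$ denotes the difference from the optimal value. We put $w_x(q)=q^T\Lambda(x)^{-1}q$, so that $\sum_qx_qw_x(q)=n$.

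If $M\succ0$ and $q^TMq\le1$ on $\mathcal Q$, then every design satisfies
$$\mathrm{tr}(M\Lambda(x))\le n,\quad\text{and hence}\quad\log\det\Lambda(x)\le-\log\det M.\tag{2}$$

The following result is used only for Theorem 4.2.

**Theorem 2.1 (Todd and Yıldırım [16]).** *For $0<\epsilon\le1$, one can compute in $O(d(\log d+1/\epsilon))$ iterations of $O(md)$ operations a design $x$ with $O(d(\log d+1/\epsilon))$ positive entries such that*
$$w_x(q)\le1+\epsilon\ \text{ for all }q\in\mathcal Q,\qquad w_x(q)\ge1-\epsilon\ \text{ if }x_q>0.\tag{3}$$

We need a more flexible notion of approximate optimality. A *certificate* is a pair $(x,\Gamma)$, where $x$ is a design and
$$\Lambda(x)\preceq\Gamma\preceq1.01\,\Lambda(x),\qquad q^T\Gamma^{-1}q\le1\ \text{ for all }q\in\mathcal Q.$$
Its *excess* is $\mathrm{tr}(\Lambda(x)^{-1}\Gamma)-n$. By (2), $\mathrm{gap}(x)$ is at most the excess. The last condition above says $qq^T\preceq\Gamma$, so a convex combination of two certificates is a certificate. Its excess is at most the sum of the two excesses.

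For $b\in\mathbb R^{\mathcal Q}$ and $z\in\mathbb R^n$, write $b(z)=\sum_qb_qz^Tq$. A vector $b$ supported on $\mathcal X\subseteq\mathcal Q$ *dominates* $\mathcal X$ if
$$b(z)\ge\max_{q\in\mathcal X}z^Tq\quad\text{whenever }z^Tq\ge0\text{ for all }q\in\mathcal X.$$
The entries of $b$ may be negative. The vectors dominating $\mathcal X$ form a convex set. Geometrically, such a vector shows that the Minkowski asymmetry of $\mathrm{conv}(\mathcal X)$ is at most $e^Tb-1$.

Finally, we use the elementary inequality
$$\varphi(\alpha):=\alpha-1-\log\alpha\ \ge\ \tfrac14\min\{(\alpha-1)^2,|\alpha-1|\}\qquad(\alpha>0).\tag{4}$$

## 3 Exact Roundings from Approximate Solutions

Our goal is an ellipsoid $\mathcal E$ and a small set $\mathcal X$ with
$$\tfrac1d\,\mathcal E\subseteq\mathrm{conv}(\mathcal X)\subseteq\mathrm{conv}(\mathcal A)\subseteq\mathcal E.\tag{5}$$
We first show that every certificate gives a dominating vector of total weight close to $n$. For a certificate $(x,\Gamma)$ with $\Lambda=\Lambda(x)$, define $t(x,\Gamma)\ge0$ by
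$$t(x,\Gamma)_q=2x_q\,q^T\Lambda^{-1}(\Gamma-\Lambda)\Lambda^{-1}q.$$
Its entries sum to twice the excess.

**Lemma 3.1.** *Let $(x,\Gamma)$ be a certificate with $x$ supported on $\mathcal X$. Then $b=x+t(x,\Gamma)$ dominates $\mathcal X$. Moreover, suppose that the numbers $y_q=z^Tq$, $q\in\mathcal X$, are nonnegative with maximum $1$, and put $\omega=b(z)-1$. Then*
$$\sum_qx_qy_q(1-y_q)\le4\omega,\qquad z^T\Gamma z\ge1,\qquad\text{and}\quad z^T\Gamma z\le1+3\omega\ \text{ if }\omega\le1.$$

*Proof.* Choose coordinates with $\Lambda=I$ and write $\Gamma=I+\Sigma$. Since $\Gamma^{-1}\succeq I-\Sigma$, we have $|q|^2\le1+q^T\Sigma q$. Hence the norm of $q$ defined by $I+2\Sigma$ is at most $1+2q^T\Sigma q$. Apply the triangle inequality for this norm to $z=\sum_qx_qy_qq$. For $y\ge0$ we get
$$\max_{q\in\mathcal X}y_q\le(z^T\Gamma z)^{1/2}\le(z^T\Gamma z+z^T\Sigma z)^{1/2}\le b(z).$$
So $b$ dominates $\mathcal X$.

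Let $\max_qy_q=1$. If $\omega\le1$, then $(1+\omega)^2\le1+3\omega$. The display gives $1\le z^T\Gamma z\le1+3\omega$ and $z^T\Sigma z\le3\omega$, so $|z|^2\ge1-3\omega$. Thus $\sum x_qy_q(1-y_q)=x(z)-|z|^2\le4\omega$. If $\omega>1$, this sum is at most $x(z)\le1+\omega\le2\omega$. $\square$

If enough weight can be removed from a dominating vector, the excess can be absorbed completely.

**Proposition 3.1.** *There is an absolute constant $L\ge1$ with the following property. Let $g>0$ and let $(x,\Gamma)$ be a certificate of excess at most $g$. Let $t^+,t^-\ge0$ satisfy $e^Tt^+\le g$ and $e^Tt^-\ge Lg$. Suppose that $x,t^+,t^-$ are supported on $\mathcal X$ and that $x+t^+-t^-$ dominates $\mathcal X$. Then $O(md^2)$ operations yield an ellipsoid satisfying (5) with*
$$\mathrm{Vol}(\mathcal E)\le\exp(O(g))\,\mathrm{Vol}(\mathrm{MVEE}(\mathcal X)).$$

*Proof.* Let $L=R^2$, where $R$ is a large constant. The symbol $o(1)$ refers to $R\to\infty$, uniformly in the data. Domination at $z=e^n$ gives $Lg\le d+g$, so $g\le2d/R^2$. By taking a convex combination with the vector of Lemma 3.1, we may assume that $e^Tt^-=Rg$ and $e^Tt^+\le2g$. Put $\Delta=Rg/(5d)$. Then $\Delta=o(1)$ and $g/d=o(1)\Delta$.

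*An outer bound.* Let $p=x/n$. Choose affine coordinates in $\mathbb R^d$ with $\sum p_qa=0$ and $\sum p_qaa^T=I/d$. Then $\Lambda^{-1/2}q=(\sqrt d\,a,1)/\sqrt n$. Let $\Sigma_0\in\mathbb R^{d\times d}$ and $\sigma\in\mathbb R$ be the diagonal blocks of $\Sigma=\Lambda^{-1/2}\Gamma\Lambda^{-1/2}-I$. Since $\Sigma\preceq2\,\mathrm{diag}(\Sigma_0,\sigma)$, every $a\in\mathcal A$ satisfies
$$d\,a^T(I+2\Sigma_0)^{-1}a\le n-\frac1{1+2\sigma}\le d+2g.$$
With $T=I+\Sigma_0$, this gives $|T^{-1}a|\le1+g/d$. As $\|T\|\le1.01$, also $|a|\le1.02$.

*A first inner bound.* Let $h$ be the support function of $\mathrm{conv}(\mathcal X)$, and let $U=2T-I$. Since $U^2-T^{-2}\preceq7\Sigma_0$, we have
$$|Ua|\le1+\psi(a),\qquad\text{where }\psi(a)=g/d+4a^T\Sigma_0a.$$
Put $\rho=1+\sum p_q\psi(a)\le1+5g/d$ and $c^1=\sum p_q\psi(a)a/\rho$, so that $|c^1|\le6g/d$. Apply $U$ and the triangle inequality to the identity $u=-d\sum p_q(h(u)-u^Ta)a$. This gives
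$$h(u)\ge u^Tc^1+\frac{|Uu|}{d\rho}.\tag{6}$$

*A second inner bound* (compare [4, Lemma 4.1]). Put $\gamma=e^T(t^--t^+)=(5+o(1))d\Delta$ and $f=\sum(t^+_q-t^-_q)a$. Domination, applied to $z^Tq=h(u)-u^Ta$, gives
$$h(-u)\le(d-\gamma)h(u)-u^Tf.$$
From $\sum p_q(h(u)-u^Ta)(h(-u)+u^Ta)\ge0$ we get $h(u)h(-u)\ge|u|^2/d$. Therefore
$$2|u|\le d\,h(u)+h(-u)\le(2d-\gamma)h(u)-u^Tf.$$
With $c^2=f/(2d-\gamma)$, which has norm at most $(2.55+o(1))\Delta$, it follows that
$$h(u)\ge u^Tc^2+\Big(1+\frac\gamma{2d}\Big)\frac{|u|}d.\tag{7}$$
Average (6) and (7), using $|Uu|+|u|\ge2|Tu|$ and $|u|\ge|Tu|/1.01$. Since $\gamma/(4.04d)\ge\Delta$, we obtain
$$h(u)\ge\tfrac12u^T(c^1+c^2)+(1+\Delta)\frac{|Tu|}{d\rho}.$$

Now change coordinates by $a\mapsto\rho T^{-1}(a-c^1)$, and let $v=\rho T^{-1}(c^2-c^1)/2$. Recall (6) and note that $|Uu|\ge|Tu|$. For large $R$ we have $\Delta\le1/4$, $|v|\le3\Delta/2$, and
$$\mathcal B\big(0,\tfrac1d\big)\cup\mathcal B\big(v,\tfrac{1+\Delta}d\big)\subseteq\mathrm{conv}(\mathcal X),\qquad\mathcal A\subseteq\mathcal B\big(0,1+\tfrac\Delta8\big).$$

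*The ellipsoid.* In these coordinates let
$$\mathcal E=\Big\{a:\ (a-\tfrac v2)^T\big[(1+\tfrac34\Delta)I+vv^T/\Delta\big]^{-1}(a-\tfrac v2)\le1\Big\}.$$
For a unit vector $u$ put $\xi=u^Tv/\Delta$, so that $|\xi|\le3/2$. The support function of $\mathcal E$ at $u$ is $\Delta\xi/2+(1+\Delta(\frac34+\xi^2))^{1/2}$. It is at least $1+\Delta/8$, because
$$\big(1+\Delta(\tfrac18-\tfrac\xi2)\big)^2\le1+\Delta(\tfrac12-\xi)\le1+\Delta(\tfrac34+\xi^2).$$
Thus $\mathcal A\subseteq\mathcal E$.

Multiplied by $d$, the support function of $\frac1d\mathcal E$ is at most $1+\frac\Delta2(1+d\xi+\xi^2-\frac14)$. The same multiple of the support function of the two inner balls is $1+\Delta\max\{0,1+d\xi\}$. So it suffices to show $\xi^2-\frac14\le|1+d\xi|$. This is clear for $|\xi|\le\frac12$. For $\frac12\le|\xi|\le\frac32$ it follows from $\xi^2-\frac14\le2|\xi|-1$ and $d\ge2$. This proves (5).

Return to the first coordinates. There the volume of $\mathcal E$ is at most $(1+O(\Delta))^d\det T=\exp(O(g))$ times that of the unit ball. Any ellipsoid $\{a:(a-c)^TM(a-c)\le1\}$ containing $\mathcal X$ has $\mathrm{tr}\,M\le d$, as is seen by averaging with the weights $p$. Its volume is therefore at least that of the unit ball. All formulas above are explicit and take $O(md^2)$ operations. $\square$

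The next lemma handles nearly simplicial inputs in a fixed number of steps, however close to a simplex they are.

**Lemma 3.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose we are given a basis of $\mathbb R^n$ contained in $\mathcal Q$, in which every $q\in\mathcal Q$ has a coordinate vector of norm at most $1+\gamma$, where $\gamma\le c_0n^{-5}$. Then $O(md^2)$ operations yield $\mathcal X$ and $\mathcal E$ satisfying (5), with $|\mathcal X|\le n+1$ and*
$$\mathrm{Vol}(\mathcal E)\le\exp(O(n^2\gamma))\,\mathrm{Vol}(\mathrm{MVEE}(\mathcal X)).$$

*Proof.* The coordinate vectors $y$ satisfy $e^Ty=1$. Take $\gamma=\max|y|-1$, and let $\delta=\max_{y,k}(-y_k)\ge0$. If $\gamma=0$, return the basis and the circumscribed ball of the regular simplex that it forms in these coordinates.

Suppose that $0<\gamma\le1/300$ and $\delta\ge12Ln\gamma$. Let $x$ be the indicator vector of the basis. Then $(x,(1+\gamma)^2I)$ is a certificate of excess at most $g=3n\gamma$. Let $\mathcal X$ consist of the basis and a point with $y_k=-\delta$.

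If $z$ is nonnegative on $\mathcal X$, then $z\ge0$ and $\delta z_k\le2|z'|$, where $z'$ is $z$ without its $k$th entry. Since $\delta\le2$,
$$|z|\le z_k+|z'|-\tfrac12\min\{z_k,|z'|\}\le e^Tz-\delta z_k/4.$$
As $z^Ty\le(1+\gamma)|z|$, Proposition 3.1 applies with $t^+=\gamma x$ and with $t^-$ equal to weight $\delta/4$ on the $k$th basis point.

It remains to treat the case $\delta<12Ln\gamma$. For each $k$ choose a point $y^k$ with the largest $k$th coordinate. Then $y^k-e^k$ sums to zero and has negative part of total size at most $n\delta$. So $P=[y^1,\dots,y^n]$ satisfies, in the induced $\ell_1$ norm,
$$\|P-I\|_1\le2n\delta\le\tfrac12,\qquad\|P^{-1}-I\|_1\le4n\delta.$$
Use $y^1,\dots,y^n$ as a new basis, with coordinates $y'=P^{-1}y$ and parameters $\gamma',\delta'$. Since $|y|_1\le1+2n\delta$, we have $\delta'\le7n\delta$.

Suppose that $|y'|=1+\gamma'>1$. From $|y'|_1\le1+2n\delta'$ and $|y'|^2\le|y'|_1|y'|_\infty$, some $k$ has $y'_k\ge1-2n\delta'$. The other entries then have $\ell_1$ norm at most $4n\delta'$, and $|y'-e^k|_1\le6n\delta'$. By the choice of $y^k$, the $k$th entry of $P(y'-e^k)=y-y^k$ is nonpositive. Hence $y'_k-1\le12n^2\delta\delta'$, and
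$$\gamma'\le12n^2\delta\delta'+8n^2\delta'^2\le60n^3\delta\delta'\le\frac{\delta'}{12Ln}$$
if $c_0$ is small enough. In particular $\gamma'\le7n\gamma$, and the new basis falls under one of the first two cases. $\square$

## 4 A Modification of the Exchange Algorithm

Fix a large integer $r$, and put $s=1/r$ and $\lambda=2\cdot10^4s$. The number $s$ is an absolute constant, chosen small enough for the arguments below. Except in counts of iterations, operations and points, the constants in $O(\cdot)$ do not depend on $s$.

A *list* $X=(q_1,\dots,q_{rn})$ is a sequence of points of $\mathcal Q$ that spans $\mathbb R^n$. Repetitions are allowed. Giving each entry weight $s$ makes it a design. Write $\Lambda_X$ for its matrix, $\langle u,v\rangle_X=u^T\Lambda_X^{-1}v$, and $w_X(q)=|q|_X^2$. Then
$$\sum_is\langle u,q_i\rangle_X\langle v,q_i\rangle_X=\langle u,v\rangle_X.$$
For a function $\beta$ on $\mathcal Q$ put $\beta(X)=\sum_is\beta(q_i)$. The function that drives the algorithm is
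$$\kappa_X(q)=\sum_is\,\langle q,q_i\rangle_X^2\,|q-q_i|_X^2.$$
If $X$ consists of $r$ copies of a basis, then $\kappa_X$ vanishes on that basis. If $w_X\le2$ on $\mathcal Q$, then $\kappa_X\le16$ on $\mathcal Q$.

### 4.1 Initial Volume Approximation

We use the standard greedy start (compare [3, 11]). For $k=1,\dots,n$, choose a point of $\mathcal Q$ at the largest distance $h_k$ from the span of the points already chosen. Let $X_{\rm init}$ consist of $r$ copies of each. This takes $O(md^2)$ operations.

**Lemma 4.1.** $\mathrm{gap}(X_{\rm init})\le n\log n$.

*Proof.* In the Gram–Schmidt basis of the chosen points, the $k$th coordinate of any $q\in\mathcal Q$ is at most $h_k$ in absolute value. By Hadamard's inequality, every design has $\det\Lambda(x)\le n^n\prod h_k^2=n^n\det\Lambda_{X_{\rm init}}$. $\square$

### 4.2 Our Modification

The inner routine takes a list $Y$, a reward $\beta:\mathcal Q\to[0,16]$ and a tolerance $0<G\le n$. It uses
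$$F(X)=\det\Lambda_X\prod_i(1+\lambda s\beta(q_i)),\qquad\tau(X)=\frac{s\,(G+\beta(X))}{100\,n}\le\frac s4.$$

**Algorithm 4.1** Exchange$(Y,\beta,G)$.

1. $X\leftarrow Y$.
2. While replacing one entry of $X$ by a point of $\mathcal Q$ gives a list $X'$ with $F(X')>(1+s\tau(X))F(X)$, set $X\leftarrow X'$.
3. Output $X$.

An *iteration* is one replacement. Replacing $q_i$ by $q$ multiplies the determinant by
$$1+s\big(w_X(q)-w_X(q_i)\big)-s^2\big(w_X(q)w_X(q_i)-\langle q,q_i\rangle_X^2\big).\tag{8}$$
We maintain $\Lambda_X^{-1}$, all values $w_X(q)$, and the $m\times rn$ table of the numbers $\langle q,q_i\rangle_X$. Two rank-one updates and one new column restore these data after a replacement. Hence an iteration, including the search over all pairs, takes $O(md)$ operations. The table also gives $\kappa_X$ on all of $\mathcal Q$ in $O(md)$ operations.

The main algorithm has a parameter $\epsilon\in(0,1]$ that is needed only to control the volume. For rounding alone we take $\epsilon=1$. Below, $c_2>0$ is a small absolute constant, chosen after $s$.

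**Algorithm 4.2** Computing a $d$-rounding.

1. $X_0\leftarrow$ Exchange$(X_{\rm init},0,n)$.
2. For $k=1,2,\dots$ do the following.
   - (a) $G_k\leftarrow2^{-k}n$, $\ Y\leftarrow X_{k-1}$, $\ X\leftarrow$ Exchange$(Y,\kappa_Y,G_k)$, $\ X_k\leftarrow X$.
   - (b) $K_k\leftarrow\kappa_Y(X)+\kappa_X(Y)+\kappa_X(X)$.
   - (c) If $K_k>G_k$, apply Proposition 3.1 to the data of Lemma 4.6 and stop.
   - (d) If $G_k\le c_2\epsilon^2n^{-11}$, apply Lemma 3.2 to the basis of Lemma 4.3 and stop.

### 4.3 Analysis of the Modified Algorithm

We drop the subscript $X$ from norms and inner products when no confusion can arise. We write $w_i=w_X(q_i)$, $\beta_i=\beta(q_i)$ and $\tau=\tau(X)$.

**Lemma 4.2.** *The output $X$ of Algorithm 4.1 satisfies, for all $q\in\mathcal Q$ and all $i$,*
$$w_X(q)-w_i\le s\,w_i\min\{w_X(q),|q-q_i|^2\}+2\tau+\lambda\beta_i-\tfrac12\lambda\beta(q).\tag{9}$$
*Moreover, $w_X(q)\le1+O(s)$ and $w_i\ge1-O(s)$.*

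*Proof.* At termination, (8) is at most
$$\frac{(1+s\tau)(1+\lambda s\beta_i)}{1+\lambda s\beta(q)}\le1+2s\tau+\lambda s\beta_i-\tfrac12\lambda s\beta(q).$$
The quantity $w_X(q)w_i-\langle q,q_i\rangle^2$ is the squared area spanned by $q_i$ and $q$, or equally by $q_i$ and $q-q_i$. This gives (9).

The $w_i$ have mean $1$. Averaging (9) over $i$ therefore gives $(1-s)w_X(q)\le1+O(s)$. Applying (9) to a point with $w_X(q)\ge1$ gives the lower bound on $w_i$. $\square$

In particular, $w_X\le2$ on $\mathcal Q$ and $w_i\ge1/2$ for every list $X_k$. The next lemma shows that most of the $w_i$ are much closer to $1$.

**Lemma 4.3.** *Let $X$ be an output of Algorithm 4.1, and let $K\ge\kappa_X(X)+\beta(X)$. Then*
$$\sum_is(w_i-1)^2=O(K).$$
*If $K$ is at most a sufficiently small constant times $s^3$, one can find entries $v^1,\dots,v^n$ of $X$ in $O(d^3)$ operations such that, in coordinates with $\Lambda_X=I$,*
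$$\Big\|\sum_kv^k(v^k)^T-I\Big\|=O(\sqrt{nK}).$$

*Proof.* Write $\kappa_i=\kappa_X(q_i)$. Call $i$ *good* if $\kappa_i+\beta_i\le\zeta s^2$, where $\zeta\le1$ is a small constant independent of $s$. The other indices have total weight at most $K/(\zeta s^2)$.

For good $i$, define the *cluster* $\mathcal C=\{j:|q_j-q_i|\le\frac12\}$. For $j\in\mathcal C$, Lemma 4.2 gives $\langle q_i,q_j\rangle\ge3/4$. By the definition of $\kappa_i$,
$$\sum_{j\in\mathcal C}s|q_j-q_i|^2\le2\kappa_i,\qquad\sum_{j\notin\mathcal C}s\langle q_i,q_j\rangle^2\le4\kappa_i.\tag{10}$$
Thus all members of $\mathcal C$ lie within $\sqrt{2s}$ of $q_i$, and any two clusters coincide or are disjoint. From (10) and $w_i=\sum_js\langle q_i,q_j\rangle^2$, the weight $\mu=s|\mathcal C|$ lies in $[\frac12,2]$.

Represent each cluster by an index $i$ that minimizes $\kappa_i+\beta_i$ in it. This index is good and defines the same cluster. The $\kappa_i$ of all representatives sum to at most $2K$.

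Let $\bar q$ be the mean of the points of $\mathcal C$. By (10), $|\bar q-q_i|^2\le4\kappa_i$ and
$$|\bar q|^2=\sum_js\langle\bar q,q_j\rangle^2=\mu|\bar q|^4+O(\kappa_i).$$
So $|\bar q|^2=1/\mu+O(\kappa_i)$. Using (10) again,
$$\sum_{j\in\mathcal C}sw_j=1+O(\kappa_i),\qquad\sum_{j\in\mathcal C}s(w_j-1/\mu)^2=O(\kappa_i),\qquad w_i=1/\mu+O(\sqrt{\kappa_i}).\tag{11}$$

Each $\mu$ is a multiple of $s=1/r$. Suppose one cluster has $\mu\ge1+s$ and another has $\mu\le1-s$, with representatives $i$ and $i'$. Then (11) gives $w_{i'}-w_i\ge2s-O(\sqrt\zeta\,s)$, whereas (9) gives $w_{i'}-w_i\le\frac32s+O(s^2)$. This is impossible for small $\zeta$ and $s$. Hence all nonzero numbers $1-\mu$ have the same sign.

Now use $\sum_js(w_j-1)=0$. The indices outside the clusters are not good and have $w_j-1=O(s)$, so they contribute $O(K/s)$. By (11), $\sum_{\mathcal C}|1-\mu|=O(K/s)$. Thus only $O(K/s^2)$ clusters have $\mu\ne1$.

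These clusters and the indices outside all clusters have total weight $O(K/s^2)$, so they contribute $O(K)$ to $\sum s(w_j-1)^2$. By (11), so do the clusters with $\mu=1$.

If $K/s^3$ is small enough, every index is good and every cluster has $\mu=1$. There are then exactly $n$ clusters. Let the $v^k$ be their representatives. By (10) and the Cauchy–Schwarz inequality, the norm in the statement is at most $3\sum_k\sum_{j\in\mathcal C_k}s|q_j-v^k|=O(\sqrt{nK})$. $\square$

The reward is computed from the old list, while the loss in an exchange is governed by the new one. We compare the two next.

**Lemma 4.4.** *Let $X,Y$ be lists with $w_X,w_Y\le2$ on $\mathcal Q$. Use coordinates with $\Lambda_X=I$, and let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A=\Lambda_Y$. In $O(d^3)$ operations one can compute $H\succeq0$ with*
$$\|H\|\le19,\qquad\mathrm{tr}\,H\le8\kappa_X(Y)+32\sum_k\varphi(\alpha_k),$$
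*such that $\kappa_X(q)\le10^4\big(\kappa_Y(q)+q^THq\big)$ for every $q\in\mathcal Q$ with $|q|^2\ge\frac12$.*

*Proof.* Put $Z=(A-I)(A+I)^{-1}$ and $J=I-Z$. Inspecting eigenvalues shows that
$$\|Z\|\le1,\qquad\|J\|\le2,\qquad JAJ\preceq I,\qquad|v|\le2|v|_Y+2|Zv|\ \text{ for all }v.$$
Define
$$H=Z^2+\sum_{q'\in Y}s\,\rho_{q'}\,(Jq')(Jq')^T,\qquad\rho_{q'}=\kappa_X(q')+|Zq'|^2\le18.$$
Then $\|H\|\le19$ and $\mathrm{tr}\,H\le8\kappa_X(Y)+8\,\mathrm{tr}(Z^2(I+A))$. The last trace equals $\sum(\alpha_k-1)^2/(\alpha_k+1)$, which by (4) is at most $4\sum\varphi(\alpha_k)$.

If $|Zq|>1/4$, the claim follows from $\kappa_X\le16$. So assume $|Zq|\le1/4$, which gives $q^TJq\ge1/4$.

The number $\sqrt{\kappa_X(q)}$ is the norm of the vector with entries $\sqrt s\langle q,q_i\rangle|q-q_i|$. It is therefore Lipschitz on $\mathcal Q$, with constant $2\sqrt2+\sqrt2\le5$. For each $q'\in Y$ this gives
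$$\sqrt{\kappa_X(q)}-10|Zq|\le\sqrt{101\rho_{q'}}+10|q-q'|_Y.$$
Multiply by $s|\langle Jq,q'\rangle|\,|\langle q,q'\rangle_Y|$ and sum over $Y$. These multipliers sum to at least $\sum s\langle Jq,q'\rangle\langle q,q'\rangle_Y=q^TJq\ge1/4$. Apply the Cauchy–Schwarz inequality to the two sums on the right, using $|q|_Y^2\le2$ and $q^TJAJq\le2$. The result is
$$\sqrt{\kappa_X(q)}\le10|Zq|+57\Big(\sum_{q'\in Y}s\rho_{q'}\langle Jq,q'\rangle^2\Big)^{1/2}+57\sqrt{\kappa_Y(q)}.$$
Squaring and using $10^2+2\cdot57^2\le10^4$ completes the proof. $\square$

For a list $X$, let $\hat x$ be the design that gives its $i$th entry the weight $sw_i$. This is one multiplicative update. The following is the main estimate.

**Lemma 4.5.** *Let $w_Y\le2$ on $\mathcal Q$, let $X=$ Exchange$(Y,\kappa_Y,G)$, and let $K=\kappa_Y(X)+\kappa_X(Y)+\kappa_X(X)$. Put $W=G+K+\mathrm{gap}(Y)$. Then:*

1. *a certificate $(\hat x,\Gamma_X)$ of excess $O(sW)$ can be computed in $O(d^3)$ operations;*
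2. $\mathrm{gap}(X)=O(G+K+s\,\mathrm{gap}(Y))$;
3. $w_X\le1+O(\sqrt K+W)$ *on $\mathcal Q$.*

*Proof.* Use coordinates with $\Lambda_X=I$, and write $\beta=\kappa_Y$. Define
$$M=\sum_i\frac s{w_i}q_iq_i^T,\qquad B=\sum_i\frac{s(2\tau+\lambda\beta_i)}{w_i}q_iq_i^T.$$
Then $\mathrm{tr}\,M=n$, both $\|M-I\|$ and $\|B\|$ are $O(s)$, and
$$\mathrm{tr}\,B=2\tau n+\lambda\beta(X)=O(s(G+K)).$$
For any numbers $f_i$ we have $(\sum sf_iq_iq_i^T)^2\preceq\sum sf_i^2q_iq_i^T$, because $\sum sq_iq_i^T=I$. Taking $f_i=1/w_i-1$ and using Lemma 4.3 gives $\|M-I\|_F^2=O(K)$.

Multiply (9) by $s\langle q,q_i\rangle^2/w_i$ and sum over $i$:
$$|q|^2\,(q^TMq-1)\le s\kappa_X(q)+q^TBq-\tfrac12\lambda\kappa_Y(q)\,q^TMq.\tag{12}$$
If $q^TMq>1$, then $|q|^2\ge1/2$. Dropping the last term of (12) gives the first inequality below. Using Lemma 4.4 and $\lambda=2\cdot10^4s$ gives the second. Both are trivial when $q^TMq\le1$. So for all $q\in\mathcal Q$,
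$$q^T(M-2B)q\le1+2s\kappa_X(q),\tag{13}$$
$$q^T(M-S)q\le1,\qquad\text{where }S=2B+\lambda H.\tag{14}$$

We have $\|S\|=O(s)$, and we now bound its trace. Put $D=M-2B-I$. Then $\|D\|\le1/8$, $\mathrm{tr}\,D=-2\,\mathrm{tr}\,B$, and $\|D\|_F^2=O(G+K)$. Summing (13) over $Y$ with weights $s$ gives
$$\mathrm{tr}(A-I)\le2sK+2\,\mathrm{tr}\,B-\mathrm{tr}(D(A-I)).$$
In an eigenbasis of $A$, inequality (4) gives $|D_{kk}||\alpha_k-1|\le\frac12\varphi(\alpha_k)+2D_{kk}^2$. Also $-\log\det A\le\mathrm{gap}(Y)$. Hence
$$\sum_k\varphi(\alpha_k)=\mathrm{tr}(A-I)-\log\det A\le O(W)+\tfrac12\sum_k\varphi(\alpha_k).$$
It follows that $\mathrm{tr}\,H=O(W)$ and $\mathrm{tr}\,S=O(sW)$.

By the Cauchy–Schwarz inequality,
$$(u^Tv)^2=\Big(\sum_is\langle u,q_i\rangle\langle v,q_i\rangle\Big)^2\le(u^TMu)\,(v^T\Lambda(\hat x)v).$$
Taking $v=\Lambda(\hat x)^{-1}u$ shows that $\Lambda(\hat x)^{-1}\preceq M$. Let $\Gamma_X=(\Lambda(\hat x)^{-1}-S)^{-1}$. By (14) and the bounds $\|S\|,\|\Lambda(\hat x)-I\|=O(s)$, the pair $(\hat x,\Gamma_X)$ is a certificate of excess $O(\mathrm{tr}\,S)$. This proves part 1.

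Finally, put $D'=M-S-I$, so that $\|D'\|\le1/2$. By (2) and (14),
$$\mathrm{gap}(X)\le-\log\det(I+D')\le-\mathrm{tr}\,D'+\|D'\|_F^2=O(K+\mathrm{tr}\,S).$$
This is part 2. Part 3 follows from (14) and $\|D'\|\le\|M-I\|_F+\mathrm{tr}\,S$. $\square$

The excess is thus a *small* multiple of $K$, up to terms that the outer loop controls. In contrast, a *fixed* multiple of $K$ can be removed from a dominating vector.

**Lemma 4.6.** *Let $X,Y$ be outputs of Algorithm 4.1, with certificates $(\hat x,\Gamma_X)$ and $(\hat y,\Gamma_Y)$. Let $(\bar x,\bar\Gamma)$ be the average of these certificates, and let*
$$t^+=\tfrac12\big(t(\hat x,\Gamma_X)+t(\hat y,\Gamma_Y)\big).$$
*Let $\theta$ be the weight vector to which each entry $q$ of $X$ contributes $s(\kappa_X(q)+\kappa_Y(q))$ and each entry $q$ of $Y$ contributes $s\kappa_X(q)$. There is a constant $c_1>0$, independent of $s$, such that with $t^-=c_1\theta$ the vector $\bar x+t^+-t^-$ dominates every $\mathcal X$ that contains the entries of $X$ and $Y$.*

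*Proof.* Let the numbers $y_q=z^Tq$, $q\in\mathcal X$, be nonnegative with maximum $1$. Let $\omega_X,\omega_Y\ge0$ be the values of $\omega$ in Lemma 3.1 for the two certificates. Since $(\bar x+t^+)(z)=1+\frac12(\omega_X+\omega_Y)$, it suffices to show that $\theta(z)=O(\omega_X+\omega_Y)$.

Write $y_i=z^Tq_i$ for the entries of $X$, and put $\mu=\sum_isy_i$. Since $\frac12\le w_i\le2$, Lemma 3.1 gives
$$\tfrac13\le\mu\le2(1+\omega_X),\qquad\sum_isy_i(1-y_i)\le8\omega_X.\tag{15}$$
For the first bound we used $\mu\ge\frac12z^T\Lambda(\hat x)z$ and $z^T\Gamma_Xz\ge1$. We claim that
$$\kappa_X(q)=O\big(\min\{\omega_X,1\}+1-y_q\big)\qquad(q\in\mathcal X).\tag{16}$$

This is trivial if $\omega_X>1$, so assume $\omega_X\le1$. For every $q\in\mathcal X$, Lemma 3.1 gives
$$(q-\Gamma_Xz)^T\Gamma_X^{-1}(q-\Gamma_Xz)\le2(1-y_q)+3\omega_X.$$
Fix $q$ and put $\nu=\omega_X+1-y_q$. Since $\Lambda_X\succeq\Gamma_X/3$, we get $|q-q_i|_X^2=O(\nu+1-y_i)$. By (15),
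$$\sum_isy_i|q-q_i|_X^2=O(\nu).$$
The weighted mean $v=\sum_isy_iq_i/\mu=\Lambda_Xz/\mu$ therefore satisfies $|q-v|_X^2=O(\nu)$. It also satisfies $\langle v,q_i\rangle_X=y_i/\mu$. Writing $q=v+(q-v)$ and using $|q-q_i|_X^2\le8$, we obtain
$$\kappa_X(q)\le\frac2{\mu^2}\sum_isy_i^2|q-q_i|_X^2+16|q-v|_X^2=O(\nu).$$
This proves (16).

Statements (15) and (16) hold for $Y$ as well. Hence
$$\sum_{q\in Y}s\kappa_X(q)y_q=O\big(\min\{\omega_X,1\}(1+\omega_Y)+\omega_Y\big)=O(\omega_X+\omega_Y).$$
The other two sums in $\theta(z)$ are bounded in the same way. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $\mathcal A$ be a set of $m$ points that affinely spans $\mathbb R^d$. Algorithm 4.2 with $\epsilon=1$ computes a set $\mathcal X\subseteq\mathcal A$ of $O(d)$ points and an ellipsoid $\mathcal E$ such that*
$$\tfrac1d\,\mathcal E\subseteq\mathrm{conv}(\mathcal X)\subseteq\mathrm{conv}(\mathcal A)\subseteq\mathcal E.$$
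*It uses $O(d\log d)$ iterations and $O(md^2\log d)$ operations.*

*Proof.* We keep a general $\epsilon\in(0,1]$ for later use.

*The invariant.* By Lemma 4.2 and (2), $\mathrm{gap}(X_0)=O(sn)$. The same lemma shows that the multiplicative update $\hat x$ of $X_0$ has a certificate $\Gamma=(1+O(s))\Lambda(\hat x)$ of excess $O(sn)$. Put $G_0=n$.

Let $C\ge1$ be the constant in part 2 of Lemma 4.5. If $\mathrm{gap}(X_{k-1})\le3CG_{k-1}$ and $K_k\le G_k$, then
$$\mathrm{gap}(X_k)\le C(2+6Cs)G_k\le3CG_k.$$
By induction, $\mathrm{gap}(X_{k-1})=O(G_k)$ in every round $k$ that is executed. By Lemma 4.5, the certificates of $X_{k-1}$ and $X_k$ then have excess $O(sG_k)$ and $O(s(G_k+K_k))$, respectively.

*Termination in step (c).* Here $K=K_k>G_k$. The data of Lemma 4.6 satisfy
$$\text{excess of }(\bar x,\bar\Gamma)=O(sK),\qquad e^Tt^+=O(sK),\qquad e^Tt^-=c_1K.\tag{17}$$
Since $c_1$ and $L$ do not depend on $s$, Proposition 3.1 applies with $g=c_1K/L$ once $s$ is small enough. We take for $\mathcal X$ the at most $2rn$ entries of $X_{k-1}$ and $X_k$.

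*Termination in step (d).* Here $K_k\le G_k\le c_2\epsilon^2n^{-11}$. For small $c_2$, Lemma 4.3 provides a basis $v^1,\dots,v^n$. By that lemma and part 3 of Lemma 4.5, the coordinate vector of any $q\in\mathcal Q$ in this basis has squared norm
$$q^T\Big(\sum_jv^j(v^j)^T\Big)^{-1}q\le1+O(\sqrt{nG_k})=1+O(\sqrt{c_2}\,\epsilon\,n^{-5}).$$
So Lemma 3.2 applies. In both cases (5) holds.

*Iteration count.* In step 1, each iteration multiplies the determinant by more than $1+s^2/100$. By Lemma 4.1 there are $O(n\log n)$ such iterations.

In round $k$, let $\Phi(X)=G_k+\log(F(X)/F(Y))$ for the current list $X$. Initially $\Phi=G_k$, and at all times
$$\Phi(X)\le G_k+\mathrm{gap}(Y)+\lambda\kappa_Y(X)=O(G_k+\kappa_Y(X)).$$
An iteration increases $\Phi$ by at least $s\tau(X)/2$, and hence multiplies it by $1+\Omega(s^2/n)$. So the round has $O(n\log(2+K_k/G_k))$ iterations.

This is $O(n)$ in every round but the last. In the last round it is $O(n\log(n/\epsilon))$, because $K_k\le48n$. There are $O(\log(n/\epsilon))$ rounds, so the total is $O(d\log(d/\epsilon))$ iterations.

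Each iteration and each evaluation of $K_k$ takes $O(md)$ operations. Certificates are computed only for the last two lists. Since $m>d$, the initialization and the final construction take $O(md^2)$ operations. $\square$

Combining Algorithm 4.2 with Theorem 2.1 controls the volume as well.

**Theorem 4.2.** *Let $\mathcal A$ be as in Theorem 4.1 and let $0<\epsilon\le1$. In $O(d(\log d+1/\epsilon))$ iterations and $O(md^2(\log d+1/\epsilon))$ operations, one can compute a design satisfying (3), a set $\mathcal X\subseteq\mathcal A$ of $O(d(\log d+1/\epsilon))$ points, and an ellipsoid $\mathcal E$ satisfying (5) with*
$$\mathrm{Vol}(\mathcal E)\le(1+\epsilon)^{n/2}\,\mathrm{Vol}(\mathrm{MVEE}(\mathcal X)).$$

*Proof.* Let $\epsilon'\le1/100$ be a small constant multiple of $\epsilon$. Compute a design $x^0$ by Theorem 2.1 with tolerance $\epsilon'$. It satisfies (3). With $\Gamma^0=(1+\epsilon')\Lambda(x^0)$ it forms a certificate of excess $\epsilon'n$.

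Run Algorithm 4.2 with parameter $\epsilon'$. This takes $O(d\log(d/\epsilon))$ iterations, which is within the stated bound. We show that the volume ratio can be made $\exp(O(\epsilon'n/s))$. This is at most $(1+\epsilon)^{n/2}$ when $\epsilon'/\epsilon$ is small enough.

If the algorithm stops in step (d), the ratio is $\exp(O(\epsilon'))$ by Lemma 3.2. If it stops in step (c), put $\alpha=\epsilon'n/(sK)$. When $\alpha\ge1/2$, the value $g=c_1K/L$ is $O(\epsilon'n/s)$, and Proposition 3.1 gives the required ratio.

Let $\alpha<1/2$. Add the support of $x^0$ to $\mathcal X$ and form the certificate
$$(x,\Gamma)=(1-\alpha)(x^0,\Gamma^0)+\alpha(\bar x,\bar\Gamma).$$
Write $\bar\Lambda=\Lambda(\bar x)$. Since $\Lambda(x)\succeq(1-\alpha)\Lambda(x^0)$, its excess is at most
$$\epsilon'n+3\alpha\,\mathrm{tr}\big((\Gamma^0)^{-1}(\bar\Gamma-\bar\Lambda)\big).$$
Let $\mu_j$ be the eigenvalues of $(\Gamma^0)^{-1}\bar\Lambda$. By (2) and (17),
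$$\sum_j\varphi(\mu_j)\le\log\det\Gamma^0-\log\det\bar\Lambda\le\epsilon'n+\mathrm{gap}(\bar x)=O(sK).$$
By (4), the eigenvalues exceeding $2$ sum to $O(sK)$.

Choose coordinates in which $\bar\Lambda=I$ and $\Gamma^0$ is diagonal. The diagonal entries of $\bar\Gamma-I$ lie in $[0,1]$ and sum to $O(sK)$. Treating $\mu_j\le2$ and $\mu_j>2$ separately, we find that the trace above is $O(sK)$. So $(x,\Gamma)$ has excess $O(s\alpha K)$.

By Lemmas 3.1 and 4.6, the vector
$$x+\big[(1-\alpha)\,t(x^0,\Gamma^0)+\alpha t^+\big]-\alpha t^-$$
dominates $\mathcal X$. The bracket has total weight $O(s\alpha K)$, and $\alpha t^-$ has total weight $c_1\alpha K$. For small $s$, Proposition 3.1 applies with $g=c_1\alpha K/L=O(\epsilon'n/s)$. $\square$

Taking $\epsilon=\min\{1,(1+\eta)^{2/n}-1\}$ gives the counterpart of the volume result of [16].

**Corollary 4.1.** *Let $\mathcal A$ be as in Theorem 4.1, let $\eta>0$, and put $N=\log d+[(1+\eta)^{2/(d+1)}-1]^{-1}$. In $O(md^2N)$ operations one can compute a $d$-rounding $\mathcal E$ of $\mathrm{conv}(\mathcal A)$ and a set $\mathcal X\subseteq\mathcal A$ of $O(dN)$ points with*
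$$\mathrm{Vol}(\mathcal E)\le(1+\eta)\mathrm{Vol}(\mathrm{MVEE}(\mathcal X))\le(1+\eta)\mathrm{Vol}(\mathrm{MVEE}(\mathcal A)).$$

## 5 Final Remarks

John's factor $d$ can be attained exactly in $O(md^2\log d)$ operations. Both the factor and the order $O(d)$ of the set $\mathcal X$ in Theorem 4.1 are best possible, as a simplex shows. By comparison, John's own argument uses up to $d(d+3)/2$ contact points. The ellipsoid of Theorem 4.1 need not have minimum volume, and it is this freedom that allows finite termination.

Our bounds count operations on real numbers, as do those of [10, 16]. We have not analyzed bit complexity. The absolute constants are large, and we make no claim about practical performance.

Two questions remain. The first is whether the factor $\log d$ in Theorem 4.1 can be removed. The second is whether a centrally symmetric set admits an exact $\sqrt d$-rounding at a comparable cost. Our proof relies on the simplex being the only extremal body, and the symmetric case has no such unique extremal body.

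## References

[1] S. D. Ahipaşaoğlu, P. Sun, and M. J. Todd. Linear convergence of a modified Frank–Wolfe algorithm for computing minimum-volume enclosing ellipsoids. *Optimization Methods and Software*, 23:5–19, 2008.

[2] A. Belloni and R. M. Freund. On the symmetry function of a convex set. *Mathematical Programming*, 111:57–93, 2008.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In *NeurIPS*, 2023. arXiv:2310.00175.

[4] R. Brandenberg, B. González Merino, and F. Grundbacher. Tight stability estimates near the simplex and applications for the Banach–Mazur distance and Rogers–Shephard-type inequalities. arXiv:2607.27041, 2026.

[5] R. Brandenberg and S. König. Sharpening geometric inequalities using computable symmetry measures. arXiv:1310.4368, 2013.

[6] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. In *SODA*, pages 281–290, 1993.

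[7] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, pages 849–873, 2019.

[8] V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[9] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

[10] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

[11] P. Kumar and E. A. Yıldırım. Minimum volume enclosing ellipsoids and core sets. *Journal of Optimization Theory and Applications*, 126:1–21, 2005.

[12] X. Li, J. Yu, J. Jiang, J. Gao, and A. Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082, 2026.

[13] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *COLT*, 2019.

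[14] D. M. Titterington. Algorithms for computing D-optimal designs on a finite design space. In *Proceedings of the 1976 Conference on Information Science and Systems*, pages 213–216, 1976.

[15] M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

[16] M. J. Todd and E. A. Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Applied Mathematics*, 155:1731–1744, 2007.

[17] E. Welzl. Smallest enclosing disks (balls and ellipsoids). In *New Results and New Trends in Computer Science*, LNCS 555, pages 359–370. Springer, 1991.

[18] D. P. Woodruff and T. Yasuda. John ellipsoids via lazy updates. arXiv:2501.01801, 2025.

[19] Z. Xiong and R. M. Freund. Symmetry-dependence in rounding of a convex body. arXiv:2608.30876, 2026.
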